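# The Minimal Size of a Kernel-Based Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parzen classifier places a kernel on each of its $N$ learning samples. We determine how many kernels must be kept to preserve its decisions when nothing is assumed about the distribution. First, for every kernel function on every feature space, discarding kernels and reweighting the rest is an optimal method of compression. If any code can store the decisions in $B$ bits, for sample sizes up to a constant multiple of $N$, then a polynomial time procedure reproduces them with $O(B)$ of the original kernels. The constants depend only on the required accuracy. Second, for hyperspheric kernels of radius $r$ in the $d$-dimensional unit cube, the minimal size has exact order $(N/r)^{d/(d+1)}$. Above this order an unweighted subset suffices. Below it, there are distributions on which the Parzen classifier is almost perfect and every reduced network is hardly better than guessing.

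## Introduction

The Parzen classifier ([Parzen 1962]) is consistent for every distribution, but it stores its whole learning set. Fukunaga and Hayes proposed to keep only $K$ of the $N$ kernels ([Fukunaga 1989]). Kraaijveld and Duin combined this with editing, and bounded the size of the test set which certifies the selected network ([Kraaijveld 1991]). Their bound applies once a good subset has been found. It leaves open the question which motivated it: *how small can the network be made, independently of the distribution, without losing its classification performance?*

Much is now known about subsets which approximate the *values* of a kernel sum ([Phillips 2013], [Phillips 2020], [Turner 2021]). For suitable positive definite kernels, about $\sqrt N$ points match the accuracy of the full sample ([Dwivedi 2024]). For general dictionaries, the error of sparse approximation is bounded by the metric entropy of the convex hull ([Li 2024]). Size guarantees for nearest neighbor rules are available under margin or smoothness assumptions ([Gottlieb 2014], [Kerem 2023]). A classifier, however, uses only the sign of a sum, and the sum may be arbitrarily small. We know of no earlier result which determines the distribution-free size of a reduced Parzen classifier, or which shows that other ways of storing its decisions cannot do much better than selecting kernels.

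We obtain both results in three steps. The next section defines the number of bits needed to store the decisions of a Parzen classifier. The following section shows that this many kernels suffice, up to constants, whatever the kernel function. The idea is that any obstacle to removing kernels can be turned into a learning problem on which the classifier stores many bits. The last part determines the minimal size for the hyperspheric kernels of [Kraaijveld 1991].

## Networks, Subnetworks and Codes

Let $\mathcal X$ be any measurable space. A *kernel function* is a measurable map $\phi:\mathcal X\times\mathcal X\to[-1,1]$ with $\phi(x,x)=1$. We write $\phi_z=\phi(\cdot,z)$. This covers Gaussian kernels and indicators of hyperspheres or star-shaped sets, with any radius and in any dimension.

The *learning set* consists of $N$ independent samples $(x_i,\theta_i)$ from a distribution $D$ on $\mathcal X\times\{-1,+1\}$ with marginal $\mu$ on $\mathcal X$. The *vote* $S$, the *Parzen classifier* $f$ and the *effective number of voters* $k$ are

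$$S(x)=\sum_{i=1}^N\theta_i\phi(x,x_i),\qquad f=\operatorname{sgn}S,\qquad k(x)=N\int\phi(x,z)^2\,d\mu(z),$$

where $\operatorname{sgn}0=+1$. A *subnetwork* of size $K$ is a classifier $\operatorname{sgn}\sum_{i\in I}w_i\theta_i\phi_{x_i}$ with $|I|\le K$ and all $w_i>0$. It is *plain* if all weights equal 1. The *distance* between two classifiers is $\Delta(f,g)=\mu\{f\ne g\}$. Their probabilities of error differ by at most this distance.

We compare subnetworks with arbitrary codes. Fix a finitely supported $\mu$ and a sample size. A *$B$-bit code* assigns a list of at most $2^B$ classifiers to each sequence of sample positions. It is *adequate* if, for every $D$ with marginal $\mu$, the expected distance from $f$ to the nearest classifier in the list is at most $0.01$. Let $B(N)$ be the least integer for which adequate codes exist for all finitely supported $\mu$ and all sample sizes up to $N$.

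This definition is generous to the code. The decoder knows $\phi$, $\mu$ and all sample positions free of charge, and computation is unlimited. Clearly $B$ is nondecreasing and $B(N)\le N$.

The letters $C$ and $c$ denote positive constants which may change from line to line. They are absolute unless stated otherwise. Running time counts kernel evaluations and operations on real numbers.

## Minimization of Networks with Arbitrary Kernels

We need five lemmas. The first two show that sampling noise supplies a margin, unless the classifier is incompressible anyway.

**Lemma 1:** *If $k(x)>0$ and $s\ge0$, then $P(|S(x)|\le s)\le C(s+1)/\sqrt{k(x)}$.*

**proof:** Write $S=S(x)$ and $k=k(x)\le N$. The vote is a sum of $N$ independent, identically distributed terms bounded by 1. If $\operatorname{Var}S\ge k/2$, the claim follows from the Berry–Esseen theorem. Otherwise $(ES)^2\ge Nk/2$. We may assume $s\le\sqrt k/4$, so that $s\le|ES|/2$. Chebyshev's inequality then gives the bound $4/N\le4/\sqrt k$. ❑

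**Lemma 2:** *Let $0<\varepsilon<1$. If $\mu\{k<\varepsilon^{-2}\}>\varepsilon$ for some $\mu$, then $B(N)+1\ge\varepsilon^3N/200$.*

**proof:** Let $n=\lfloor\varepsilon^3N/100\rfloor$. We may assume $n\ge1$. Two independent points from $\mu$ conditioned on $\{k<\varepsilon^{-2}\}$ satisfy $E\phi(z,z')^2\le1/(\varepsilon^3N)$. Hence there are $z_1,\dots,z_n$ with

$$\frac1n\sum_{i\ne j}\phi(z_i,z_j)^2\le0.01 .$$

Choose independent random signs $\sigma_i$, and draw $N$ samples uniformly from the pairs $(z_i,\sigma_i)$. Given the signs, $nS(z_i)/N$ has mean $\sum_j\sigma_j\phi(z_i,z_j)$ and variance at most $(n/N)\sum_j\phi(z_i,z_j)^2$. Therefore

$$\frac1n\sum_iE\big(nS(z_i)/N-\sigma_i\big)^2\le0.01+1.01\,n/N\le0.03 .$$

So $f(z_i)\ne\sigma_i$ for an expected fraction of at most $0.03$ of the indices. The nearest classifier $g$ of an adequate code thus has $E\,n^{-1}\sum_i\sigma_ig(z_i)\ge0.92$. The list is independent of the signs, so this expectation is at most $\sqrt{2B(N)\ln2/n}$. It follows that $B(N)\ge n/2$. ❑

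Call a family of vectors *$\delta$-independent* if each lies at distance at least $\delta$ from the span of the others. The next lemma is the central step. Its use of unit vectors in isotropic position follows [Forster 2002].

**Lemma 3:** *Let $\lambda$ be a finite measure on a finite set $G\subset\mathcal X$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. Let $\rho$ be a function with $\rho(z)\ge1+\|\phi_z\|^2$ on $\mathcal X$ and $\rho\le A$ on $G$. If the vectors $\psi_j=\phi_{z_j}/\rho(z_j)$, $1\le j\le n$, are $\delta$-independent, then*

$$B(L)\ge n/20\qquad\text{for}\qquad L=\lceil12800\,An/\delta^2\rceil .$$

**proof:** We choose a random function in the span of the $\psi_j$ and make the Parzen classifier learn its sign.

Let $e_1,\dots,e_n$ be an orthonormal basis of the span. Put $h=n^{-1}\sum_le_l^2$, so that $\pi=h\lambda$ is a probability measure. Where $h>0$, define the unit vector $u(x)=(e_l(x))_l/\sqrt{nh(x)}$. For $\gamma\in\mathbb R^n$ put

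$$Y(x)=\langle\gamma,u(x)\rangle,\qquad F=n^{-1/2}\sum_l\gamma_le_l=\sum_j\beta_j\psi_j .$$

Then $F=\sqrt h\,Y$ and

$$\int Y^2\,d\pi=|\gamma|^2/n. \tag{1}$$

Let $\gamma$ be standard Gaussian. The basis dual to the $\psi_j$ has norms at most $1/\delta$, so each $\beta_j$ is a centered Gaussian with variance at most $1/(n\delta^2)$. Let $\mathcal E$ be the event that $|\beta_j|\le4/(\delta\sqrt n)$ for all $j$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures ([Šidák 1967]). Hence $P(\mathcal E)\ge e^{-n/10000}$.

Conditioning on $\mathcal E$ has little effect. If $\Psi(\gamma)$ has Lipschitz constant $n^{-1/2}$, Gaussian concentration gives $Ee^{t(\Psi-E\Psi)}\le e^{t^2/2n}$. By Jensen's inequality and optimization over $t$,

$$|E(\Psi\mid\mathcal E)-E\Psi|\le\sqrt{2\ln(1/P(\mathcal E))/n}\le0.015. \tag{2}$$

Moreover $E(|\gamma|^2\mid\mathcal E)\le n$, since the indicator of $\mathcal E$ is nonincreasing along every ray from the origin. From now on $\gamma$ is conditioned on $\mathcal E$.

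Define a distribution as follows. With probability $1/(2n\rho(z_j))$, the position is $z_j$ and the label has mean $\delta\sqrt n\,\beta_j/4$. With the remaining probability, which is at least $1/2$, the position is drawn from $\pi$ and the label is a fair coin. The marginal $\mu$ is finitely supported, does not depend on $\gamma$, and satisfies $\mu\ge\pi/2$.

Given $\gamma$, the vote of $L$ samples has mean $L\delta F/(8\sqrt n)$, and

$$\int\operatorname{Var}S(x)\,d\lambda(x)\le L\int\|\phi_z\|^2\,d\mu(z)\le L(A+\tfrac12)\le2AL .$$

Thus $T=8\sqrt n\,S/(L\delta\sqrt h)$ satisfies $E\int(T-Y)^2d\pi\le128An/(L\delta^2)\le0.01$. Since $f=\operatorname{sgn}T$, we have $fY\ge|Y|-2|T-Y|$. By (1), inequality (2) applies to $\int|Y|\,d\pi$, whose unconditioned mean is $\sqrt{2/\pi}$. Therefore

$$E\int fY\,d\pi\ge\sqrt{2/\pi}-0.015-0.2\ge0.58 .$$

Let $g$ be the classifier nearest to $f$ in an adequate $B(L)$-bit code. Then $E\,\pi\{f\ne g\}\le0.02$, and the Cauchy–Schwarz inequality gives $E\int(f-g)Y\,d\pi\le2\sqrt{0.02}\le0.285$.

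Finally, the list is independent of $\gamma$. By (1), for each of its members $g'$ the integral $\int g'Y\,d\pi$ is a linear form in $\gamma$ of norm at most $n^{-1/2}$. Applying (2) to the maximum of these forms, we obtain

$$0.295\le E\int gY\,d\pi\le\sqrt{2B(L)\ln2/n}+0.015 .$$

This gives $B(L)\ge n/20$. ❑

The remaining two lemmas are the steps of the minimization procedure. The first is an exchange argument of the kind used in [Gu 1996]. The second is a form of iterated rounding (compare [Bansal 2019]).

**Lemma 4:** *Given $N$ vectors of norm at most 1 and $\delta>0$, one can select a $\delta$-independent subfamily whose span is within distance $2\delta$ of every vector. The time is polynomial in $N$ and $\ln(2+1/\delta)$.*

**proof:** Start with the empty family $J$. Add any vector which is farther than $2\delta$ from the span of $J$, or remove any member which is closer than $\delta$ to the span of the others. Let $V(J)\le1$ be the volume of the parallelepiped spanned by $J$. Each step multiplies $V(J)/(\sqrt2\delta)^{|J|}$ by more than $\sqrt2$. This quantity starts at 1 and never exceeds $\max(1,\delta^{-N})$, which bounds the number of steps. ❑

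**Lemma 5:** *Let $v_1,\dots,v_m$ lie within distance $\delta$ of a subspace $U$ of dimension $n$, and let $a\in[0,1]^m$. In polynomial time one can find $b\in[0,1]^m$ with at most $2n+5$ fractional entries such that*

$$\sum_ib_i=\sum_ia_i,\qquad\Big\|\sum_i(b_i-a_i)v_i\Big\|^2\le2\delta^2\sum_ia_i .$$

**proof:** Let $v_i'$ be the component of $v_i$ orthogonal to $U$. Start with $b=a$. Suppose that the set $J$ of fractional entries has at least $2n+6$ elements. Consider the directions $t\in\mathbb R^J$ for which $\sum t_i=\sum t_ib_i=0$ and for which $\sum t_iv_i$ is orthogonal both to $U$ and to the current error $\sum(b_i-a_i)v_i$.

These directions form a space of dimension at least $|J|-n-3\ge|J|/2$. The quadratic form $\|\sum t_iv_i'\|^2$ has trace at most $\delta^2|J|$ on $\mathbb R^J$. So some unit direction in this space has $\|\sum t_iv_i\|^2=\|\sum t_iv'_i\|^2\le2\delta^2$.

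Move $b$ in that direction until another entry reaches 0 or 1, and repeat. By the orthogonality conditions, the squared error grows by at most $2\delta^2$ times the growth of $|b|^2$. At all times $|b|^2\le\sum b_i=\sum a_i$. ❑

We can now prove the main result.

**Theorem 1:** *There are an absolute constant $C$ and a polynomial time procedure with the following property. Let $\phi$ be any kernel function, let $0<\varepsilon<1$, and let*

$$K\ge C\varepsilon^{-3}\big(B(C\varepsilon^{-5}N)+1\big).$$

*For every distribution $D$, given $K$, $\varepsilon$, the learning set and $N$ further unlabeled samples, the procedure returns a subnetwork $g$ of size $K$ with $E\Delta(f,g)\le\varepsilon$.*

**proof:** Put $B^*=B(\lceil25600N/\varepsilon^5\rceil)$. By rescaling $\varepsilon$, it suffices to obtain $E\Delta(f,g)\le C\varepsilon$ when $K\ge200\varepsilon^{-3}(B^*+1)$. If $K\ge N$, we keep all kernels. Otherwise Lemma 2 gives

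$$\mu\{k<\varepsilon^{-2}\}\le\varepsilon. \tag{3}$$

*Step 1: the norm.* Let $y_1,\dots,y_N$ be the unlabeled samples, and define

$$R_j=\sum_i\phi(y_j,x_i)^2+\sum_l\phi(y_j,y_l)^2,\qquad\rho(z)=1+\sum_j\frac{\phi(y_j,z)^2}{R_j}.$$

Both $\sum_i\rho(x_i)$ and $\sum_j\rho(y_j)$ are at most $2N$. Call $j$ *good* if $\rho(y_j)\le A=2/\varepsilon$. At most $\varepsilon N$ indices are not good. Let $\lambda$ place mass $1/R_j$ on $y_j$ for each good $j$. Then $\lambda$, $\rho$ and $A$ satisfy the assumptions of Lemma 3.

*Step 2: the subspace.* Put $v_i=\theta_i\phi_{x_i}/\rho(x_i)$. For $\ell=1,2,\dots$, apply Lemma 4 with $\delta^2=\varepsilon^4\ell/N$, and stop as soon as fewer than $\ell$ vectors are selected. If at least $\ell$ are selected, Lemma 3 applied to $\ell$ of them gives $\ell\le20B^*$. So we stop with $\ell\le\min(20B^*,N)+1$. All $v_i$ then lie within $2\delta$ of a subspace of dimension at most $\ell-1$.

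*Step 3: the selection.* Put $a_i=\ell\rho(x_i)/(2N)$. Then $\sum a_i\le\ell$ and $S=(2N/\ell)\sum a_iv_i$. Apply Lemma 5 to the fractional parts of the $a_i$, and add the integer parts back to obtain coefficients $b_i$. Let $S'=(2N/\ell)\sum b_iv_i$, regarded as a function on all of $\mathcal X$, and return $g=\operatorname{sgn}S'$.

At most $\ell$ coefficients are 1 or more, and at most $2\ell+3$ lie strictly between 0 and 1. So $g$ has at most $60B^*+6\le\varepsilon^3K\le\varepsilon^3N$ kernels. Furthermore

$$\|S-S'\|^2\le(2N/\ell)^2\cdot8\delta^2\ell=32\varepsilon^4N. \tag{4}$$

*Step 4: from votes to decisions.* If $f(y_j)\ne g(y_j)$ for a good $j$, then either $(S-S')(y_j)^2\ge\varepsilon^3R_j$ or $S(y_j)^2\le\varepsilon^3R_j$. By (4), the first case occurs for at most $32\varepsilon N$ good indices.

For the second case, condition on $y_j$ and suppose that $k=k(y_j)\ge\varepsilon^{-2}$. Then $ER_j\le2k+1\le3k$. Markov's inequality and Lemma 1 give

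$$P\big(S(y_j)^2\le\varepsilon^3R_j\big)\le\varepsilon+P\big(|S(y_j)|\le\varepsilon\sqrt{3k}\big)\le C\varepsilon .$$

Together with (3), this shows that $f$ and $g$ differ on an expected fraction of at most $C\varepsilon$ of the $y_j$.

It remains to pass from the $y_j$ to $\mu$, which we do by counting as in [Kraaijveld 1991]. Fix the learning set and let $s=\lfloor\varepsilon^3N\rfloor$. The subnetworks of size $s$ induce at most $\binom Ns(eN/s)^s\le(eN/s)^{2s}$ dichotomies on $N$ points. By the Vapnik–Chervonenkis inequality, the expected maximal difference between their empirical and true distances to $f$ is at most $C\sqrt{s\ln(eN/s)/N}\le C\varepsilon$. ❑

Let $K(N)$ be the least size for which the nearest subnetwork has expected distance at most $0.005$ from $f$, for all distributions and all sample sizes up to $N$.

**Corollary 1:** *For every kernel function,*

$$K(N)\le C\big(B(CN)+1\big)\qquad\text{and}\qquad B(N)\le CK(N)\ln\frac{eN}{K(N)} .$$

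**proof:** The first inequality is Theorem 1. For the second, put $K=K(N)$. There are at most $(eN/K)^K$ subsets of at most $K$ positions. For each of them, the signs of linear combinations of the kernels have Vapnik–Chervonenkis dimension at most $K$. They can therefore be covered within distance $0.005$ by $2^{CK}$ classifiers ([Haussler 1995]). The union of these covers is an adequate list. ❑

The weights can often be dispensed with. Say that $\phi$ has *overlap* $c_0$ if, for all $z$ and all finite sequences $(y_j)$,

$$\sum_j\frac{\phi(y_j,z)^2}{\sum_l\phi(y_j,y_l)^2}\le c_0 .$$

This holds for the indicator of any window in $\mathbb R^d$ which lies between two balls about the origin, of radii $r_1\le r_2$. Indeed, cover the ball of radius $r_2$ around $z$ by sets of diameter $r_1$. Each set contributes at most 1, so $c_0$ depends only on $d$ and $r_2/r_1$ (compare [Devroye 1996, ch. 10]).

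**Theorem 2:** *Let $\phi$ have overlap $c_0$, and suppose that $B(t)\le b\,t^\alpha$ for all $t\ge1$, where $b\ge1$ and $1/2<\alpha\le1$. Then the conclusion of Theorem 1 holds with a plain subnetwork of size $CbN^\alpha$, where $C$ depends only on $c_0$, $\alpha$ and $\varepsilon$.*

**proof:** Let $K$ be a power of two between $C_1bN^\alpha$ and $2C_1bN^\alpha$, with $C_1=C_1(c_0,\alpha,\varepsilon)$ large. If $K>\varepsilon^3N$, we keep all kernels. Otherwise Lemma 2 again gives (3). In Step 1 we now take $\rho\equiv A=1+c_0$ and call all indices good. The constants $C$ in this proof depend only on $c_0$ and $\alpha$.

Put $\delta_\ell^2=25600A\ell(40b/\ell)^{1/\alpha}$. With this value, Lemma 4 selects fewer than $\ell$ vectors. For $\delta_\ell>1$ this is trivial. For $\delta_\ell\le1$, a selection of $\ell$ vectors would give $L\le(\ell/40b)^{1/\alpha}$ in Lemma 3, and hence $\ell/20\le B(L)\le\ell/40$.

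Start with all coefficients equal to $K/N$. For $\ell=K,K/2,\dots,1$, apply Lemma 5 to the entries which are still fractional. At stage $\ell$ their sum is at most $4\ell+3$, so the error has norm at most

$$C\delta_\ell\sqrt\ell\le Cb^{1/(2\alpha)}\ell^{\,1-1/(2\alpha)} .$$

Since $\alpha>1/2$, the sum of these bounds is dominated by its first term. At most five fractional entries remain, and we set them to zero. At most $K$ entries now equal 1. Let $S'$ be their vote multiplied by $N/K$. Then

$$\|S-S'\|^2\le CN\,(bN^\alpha/K)^{1/\alpha},$$

which implies (4) when $C_1$ is large. Step 4 and a rescaling of $\varepsilon$ complete the proof. ❑

For the bounds on the test set in [Kraaijveld 1991], any star-shaped window may replace the hypersphere. For minimization, the shape is decisive.

**Corollary 2:** *There is a bounded star-shaped window in the plane, containing the unit disc, for which $K(N)\ge cN$ for all $N$.*

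**proof:** For each power of two $n$, choose $n$ points $p_i$ near the origin and $n$ points $z_j$ near $(3/2,0)$. Choose them generically, so that the differences $p_i-z_j$, over all $n$, have distinct directions and lengths between 1 and 2. Let $H$ be an $n\times n$ Hadamard matrix whose first column is constant. Add to the unit disc the segment from the origin to $p_i-z_j$ whenever $H_{ij}=1$.

Then $\phi(p_i,z_j)=(1+H_{ij})/2$. With $\lambda$ the uniform probability on the $p_i$ and $\rho\equiv2$, the vectors $\phi_{z_j}/2$, $j\ge2$, are $\frac14$-independent. Lemma 3 gives $B(N)\ge cN$ for large $N$, and Corollary 1 yields the claim. ❑

## The Minimal Size of Networks with Hyperspheric Kernels

Now let $\mathcal X=[0,1]^d$, and let $\phi(x,z)$ be the indicator of $|x-z|\le r$. Assume $r\le1/5$ and $Nr^d\ge1$. In this section constants may depend on $d$. The critical size will be

$$K^*=(N/r)^{d/(d+1)}=\frac{N}{(Nr^d)^{1/(d+1)}} .$$

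We use two published results.

**Theorem 3** *([Chazelle 1989], [Matoušek 1999, ch. 5]): Any $n$ points in $\mathbb R^d$ can be paired, with at most one left over, so that every ball separates at most $Cn^{1-1/d}$ pairs. For fixed $d$, the pairing can be found in polynomial time.*

For $d=1$ one simply pairs consecutive points.

**Theorem 4** *([Batson 2012]): For finitely many vectors $v_h\in\mathbb R^m$ and weights $q_h\ge0$, there are weights $q'_h\ge0$, at most $4m$ of them nonzero, such that*

$$\sum q_hv_hv_h^T\preceq\sum q'_hv_hv_h^T\preceq9\sum q_hv_hv_h^T .$$

The upper bound combines the halving method of [Matoušek 1993] with Lemma 1. It needs neither weights nor additional samples.

**Theorem 5:** *For every $K\ge1$, a randomized polynomial time procedure selects a plain subnetwork $g$ of size $K$ such that, for every distribution,*

$$E\Delta(f,g)\le C\,(K^*/K)^{(d+1)/(2d)} .$$

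**proof:** Divide the cube into $M\le Cr^{-d}$ equal cubic cells of diameter at most $r$. We may assume $4M\le K<N$, since otherwise the claim is trivial. Group the kernels by cell and by class.

In one round, pair the kernels of each group by Theorem 3. Keep one random member of each pair, and keep a leftover kernel with probability $1/2$. Perform $T$ rounds, where $T$ is the least integer with $N/2^T\le K/2$. At most $N/2^T+2M\le K$ kernels remain.

Fix a point $x$ in a cell $Q$ with $\mu(Q)>0$. Let $Q^*$ be the union of the at most $C$ cells within distance $r$ of $Q$, and let $n$ be the number of samples in $Q^*$. Write $S_t$ for the vote after $t$ rounds. Given the learning set, $2^tS_t(x)$ is a martingale. Only leftover kernels and pairs separated by the ball around $x$ contribute to its increments. So $Z=2^TS_T(x)-S(x)$ has conditional second moment at most

$$C\sum_{t<T}4^t\big((n/2^t)^{1-1/d}+1\big)\le C4^T\big((n/2^T)^{1-1/d}+1\big).$$

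By Chebyshev's inequality, $n\le2N\mu(Q^*)$ except with probability at most $1/(N\mu(Q))$. In that case the second moment is at most

$$v_Q=C(N/K)^2\big((K\mu(Q^*))^{1-1/d}+1\big),$$

and we may take $v_Q\ge1$.

A changed decision requires $|Z|\ge|S(x)|$. Since $k(x)\ge N\mu(Q)$, Lemma 1 gives

$$E\min\Big(1,\frac{v_Q}{S(x)^2}\Big)=\int_0^1P\big(S(x)^2<v_Q/s\big)\,ds\le C\sqrt{\frac{v_Q}{N\mu(Q)}} .$$

Integrating over $x$ and using the Cauchy–Schwarz inequality, we find

$$E\Delta(f,g)\le\frac MN+C\Big(\frac1N\sum_Qv_Q\Big)^{1/2}.$$

Because $\sum_Q\mu(Q^*)\le C$ and $M\le K$, Hölder's inequality gives $\sum_Qv_Q\le CN^2M^{1/d}K^{-1-1/d}$. The second term therefore has the required order. So does the first, since $K<N$ and $Nr^d\ge1$. ❑

The matching lower bound concerns the probability of error itself. It thus also applies to methods which make no attempt to imitate the Parzen classifier.

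**Theorem 6:** *For $0<\varepsilon<1/2$ there is $c=c(d,\varepsilon)>0$ with the following property. Let $Nr^d\ge1/c$, and fix any list of at most $2^{cK^*}$ classifiers. There is a distribution on which the Parzen classifier has expected error at most $\varepsilon$, while each of the following has error at least $1/2-\varepsilon$:*

1. *every classifier in the list;*
2. *every network of at most $cK^*$ kernels centered on learning samples, with any common radius and any real weights and threshold;*
3. *every network of at most $cK^*/\ln N$ hyperspheres with arbitrary centers, radii, weights and threshold.*

**proof:** *Step 1: many labelings from few halfspaces.* Let $\omega$ be even, let $\Gamma=\{1,\dots,\omega\}^d$, and put $n=\omega^d$. For $t\in\mathbb R^\Gamma$ with sum zero, write $\hat t(\xi)=\sum_xt_xe^{-i\xi\cdot x}$. For a unit vector $u$, the function $b\mapsto\sum_xt_x1[u\cdot x\ge b]$ vanishes for $|b|>\omega\sqrt d$. Its Fourier transform at $s$ has modulus $|\hat t(su)/s|$. Plancherel's theorem and polar coordinates give

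$$\int_{|u|=1}\int\Big(\sum_xt_x1[u\cdot x\ge b]\Big)^2db\,du=\frac1\pi\int_{\mathbb R^d}\frac{|\hat t(\xi)|^2}{|\xi|^{d+1}}\,d\xi\ge\frac{|t|^2}{C} .$$

The last step restricts the integral to $[-\pi,\pi]^d$ and uses Parseval's identity.

Choosing $u$ and $b\in[-\omega\sqrt d,\omega\sqrt d]$ uniformly thus defines a probability distribution $q$ on indicator vectors $h\in\{0,1\}^\Gamma$ of halfspaces, with $\sum q_h\langle h,t\rangle^2\ge|t|^2/(C\omega)$. We may assume that no boundary meets $\Gamma$. Apply Theorem 4 to the vectors $(h,1)$. This gives at most $4n+4$ nonzero weights $q'_h$, with sum at most 9, which satisfy the same inequality.

Let $\Lambda$ be the operator of the quadratic form $\sum q'_h\langle h,t\rangle^2$ on the vectors with sum zero. For $\sigma\in\{-1,+1\}^\Gamma$ with sum zero, put $\beta_h=q'_h\langle h,\Lambda^{-1}\sigma\rangle$. Then $\sum\beta_hh-\sigma$ is a constant vector, and

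$$\sum_h|\beta_h|\le3\langle\sigma,\Lambda^{-1}\sigma\rangle^{1/2}\le C\sqrt{n\omega} .$$

The constant is the mean entry of $\sum\beta_hh$, so its modulus is at most $\sum|\beta_h|$. Cancel it with one more halfspace, which contains all of $\Gamma$. We now have a fixed family of at most $4n+5$ halfspaces such that every balanced $\sigma$ can be written as

$$\sigma=\sum_h\beta_hh,\qquad\sum_h|\beta_h|\le C\omega^{(d+1)/2}. \tag{5}$$

*Step 2: the distribution.* For small $\eta>0$, call the points of $\eta\Gamma$ *targets*. Represent the halfspace $u\cdot x\ge b$ by a *voter* at $(r+\eta b)u$. Its squared distance to the target $\eta x$ is $r^2+2\eta r(b-u\cdot x)+O(\eta^2)$. For small $\eta$, its kernel therefore covers exactly the targets in the halfspace. Also, all targets lie within distance $r$ of each other, and all points lie within $3r/2$ of the origin.

Place $M=\lfloor1/(5r)\rfloor^d$ copies of this configuration at the centers of disjoint cubes of side $5r$. Different copies do not interact. In each copy, fix a pairing of the targets and give each pair opposite labels, independently at random. This defines a balanced $\sigma$ in each copy.

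Give each copy probability $1/M$. Spread a fraction $1-\varepsilon/2$ of it uniformly over the labeled targets. Spread the rest over the voters in proportion to the $|\beta_h|$ of (5), with labels $\operatorname{sgn}\beta_h$.

Consider the contribution of one sample to $\sigma(x)S(x)$ at a target $x$. The labels of the targets cancel in expectation. So by (5) the mean is at least $\varepsilon/(CM\omega^{(d+1)/2})$, while the second moment is at most $1/M$. Chebyshev's inequality gives

$$P\big(\sigma(x)S(x)\le0\big)\le\frac{CM\omega^{d+1}}{\varepsilon^2N} .$$

Take the largest even $\omega$ for which this bound is at most $\varepsilon/2$. Then the Parzen classifier has expected error at most $\varepsilon$ for every choice of labels. When $Nr^d$ is large, the total number $m=M\omega^d$ of targets is large and satisfies $c_1K^*\le m\le N$, with $c_1=c_1(d,\varepsilon)>0$.

*Step 3: counting.* For a fixed classifier $g$, Hoeffding's inequality gives $P(\sum_x\sigma(x)g(x)\ge\varepsilon m)\le e^{-\varepsilon^2m/4}$, where the sum runs over all targets. Outside this event, the error of $g$ is at least $(1-\varepsilon/2)(1-\varepsilon)/2\ge1/2-\varepsilon$. It therefore suffices to show that the three families together induce fewer than $e^{\varepsilon^2m/4}$ dichotomies of the targets.

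The first family induces at most $2^{cK^*}$. In the second, there are at most $8m$ possible centers, and these do not depend on $\sigma$. At most $8m^2+1$ common radii need to be distinguished. By Sauer's lemma, networks of at most $K$ kernels then induce at most

$$(8m^2+1)\Big(\frac{8em}{K}\Big)^K\Big(\frac{em}{K+1}\Big)^{K+1}$$

dichotomies. In the third, one hypersphere cuts out at most $m^{d+1}+1$ sets of targets, so $K$ hyperspheres induce at most $m^{C(K+1)}$ dichotomies. For sufficiently small $c$, each of the three counts is below $\frac13e^{\varepsilon^2m/4}$. ❑

**Corollary 3:** *Let $Nr^d\to\infty$. Consider the largest amount, over all distributions, by which the expected error of the best plain subnetwork of size $K$ exceeds that of the Parzen classifier. It tends to 0 if $K/K^*\to\infty$, and it is at least $1/2-o(1)$ if $K/K^*\to0$.*

**proof:** The two statements follow from Theorems 5 and 6 respectively. ❑

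## Discussion.

The Parzen classifier is consistent when $r\to0$ and $Nr^d\to\infty$ ([Devroye 1996]). Under these conditions $K^*/N\to0$. Theorem 5 therefore gives consistent reduced networks with $K/N\to0$, as [Kraaijveld 1991] intended, and their decisions approach those of the full network uniformly over all distributions on the cube. Theorem 6 shows the limit of this compression. One might hope to replace the roughly $Nr^d$ kernels in a window by a bounded number, but the reduction factor that can be guaranteed is only $(Nr^d)^{1/(d+1)}$.

The closest predecessor of Theorem 1 that we know is [Li 2024]. There, sparse approximation of real functions is controlled by the number of bits needed to describe those functions in the same norm. Our hypothesis concerns only signs, and only 99% of them. Lemma 3 bridges this gap, and sampling noise takes the place of a margin assumption.

The exponent in Theorems 5 and 6 comes from the discrepancy of halfspaces, and the Fourier computation in Theorem 6 is standard in that subject ([Matoušek 1999]). The order of the margin in (5) was obtained in [Alon 2021]. What is added here is the passage to the Parzen classifier on arbitrary distributions, the dependence on the radius, and the use of only $O(n)$ voters, which removes the logarithm from the lower bound for subnetworks.

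Two limits should be stated. First, the optimality in Theorem 1 is a worst case statement about reproducing decisions. We have proved optimality for the weaker goal of preserving the error rate only for hyperspheres, and a particular distribution may allow a much smaller network. Second, we have not determined the best dependence on $\varepsilon$, nor the dependence on $d$ of the constants in Theorems 5 and 6.

## Literature.

- [Alon 2021] Alon, N., Gonen, A., Hazan, E., and Moran, S., "Boosting Simple Learners", Proc. STOC, 2021.
- [Bansal 2019] Bansal, N., "On a Generalization of Iterated and Randomized Rounding", Proc. STOC, 2019.
- [Batson 2012] Batson, J., Spielman, D.A., and Srivastava, N., "Twice-Ramanujan Sparsifiers", SIAM J. Comput., Vol. 41, 2012.
- [Chazelle 1989] Chazelle, B., and Welzl, E., "Quasi-Optimal Range Searching in Spaces of Finite VC-Dimension", Discrete Comput. Geom., Vol. 4, 1989.
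- [Devroye 1996] Devroye, L., Györfi, L., and Lugosi, G., "A Probabilistic Theory of Pattern Recognition", Springer, 1996.
- [Dwivedi 2024] Dwivedi, R., and Mackey, L., "Kernel Thinning", J. Machine Learning Research, Vol. 25, 2024.
- [Forster 2002] Forster, J., "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity", J. Comput. System Sci., Vol. 65, 2002.
- [Fukunaga 1989] Fukunaga, K., and Hayes, R.R., "The Reduced Parzen Classifier", IEEE Trans. PAMI, Vol. 11, 1989.
- [Gottlieb 2014] Gottlieb, L., Kontorovich, A., and Nisnevitch, P., "Near-Optimal Sample Compression for Nearest Neighbors", Proc. NIPS, 2014.
- [Gu 1996] Gu, M., and Eisenstat, S.C., "Efficient Algorithms for Computing a Strong Rank-Revealing QR Factorization", SIAM J. Sci. Comput., Vol. 17, 1996.
- [Haussler 1995] Haussler, D., "Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension", J. Combin. Theory A, Vol. 69, 1995.
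- [Kerem 2023] Kerem, O., and Weiss, R., "On Error and Compression Rates for Prototype Rules", Proc. AAAI, 2023.
- [Kraaijveld 1991] Kraaijveld, M.A., and Duin, R.P.W., "Generalization Capabilities of Minimal Kernel-Based Networks", Proc. IJCNN, 1991.
- [Li 2024] Li, Y., and Siegel, J.W., "Entropy-Based Convergence Rates of Greedy Algorithms", Math. Models Methods Appl. Sci., Vol. 34, 2024.
- [Matoušek 1993] Matoušek, J., Welzl, E., and Wernisch, L., "Discrepancy and Approximations for Bounded VC-Dimension", Combinatorica, Vol. 13, 1993.
- [Matoušek 1999] Matoušek, J., "Geometric Discrepancy", Springer, 1999.
- [Parzen 1962] Parzen, E., "On Estimation of a Probability Density Function and Mode", Ann. Math. Statist., Vol. 33, 1962.
- [Phillips 2013] Phillips, J.M., "ε-Samples for Kernels", Proc. SODA, 2013.
- [Phillips 2020] Phillips, J.M., and Tai, W.M., "Near-Optimal Coresets of Kernel Density Estimates", Discrete Comput. Geom., Vol. 63, 2020.
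- [Šidák 1967] Šidák, Z., "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions", J. Amer. Statist. Assoc., Vol. 62, 1967.
- [Turner 2021] Turner, P., Liu, J., and Rigollet, P., "A Statistical Perspective on Coreset Density Estimation", Proc. AISTATS, 2021.
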